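\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tOm}{\widetilde{\Omega}}

\title{A Short Proof of the Regret Bound for\\ Neural Variance-aware Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oh, Park and Paik bound the regret of neural dueling bandits with shallow exploration by
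$\tO\big(\sqrt{dT}+d\sqrt{\sum_t\sigma_t^2}+Td^3B^{4/3}m^{-1/6}\big)$,
where $m=\tOm(T^6)$ is the network width and $B$ is a kernel norm of the prediction errors.
We derive this bound, under the same hypotheses, from three short lemmas and one application of the Cauchy--Schwarz inequality.
The proof uses no confidence set, martingale inequality or linearization of the network.
It covers all of their UCB and Thompson sampling algorithms at once, improves $m^{-1/6}$ to $m^{-1/2}$, and needs only $m=\tOm(T)$.
It also shows that the hypotheses are very restrictive: under them, every arm selection rule satisfies the bound.
\end{abstract}

\section{INTRODUCTION}

In a contextual dueling bandit \citep{dudik}, a learner repeatedly picks two of $K$ arms and is told which one won a noisy comparison. \citet{oh} model the utility of an arm with a deep ReLU network of width $m$, explore in its last layer only, and weight each comparison by an estimate of its inverse variance. Their main theorem bounds the cumulative average regret by
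\begin{equation}\label{eq:target}
R_T^a=\tO\Bigg(\sqrt{dT}+d\sqrt{\sum_{t=1}^T\sigma_t^2}+\frac{Td^3}{m^{1/6}}\,B^{4/3}\Bigg),
\qquad B=\|\bu-\widetilde{\bu}\|_{\bH^{-1}} .
\end{equation}
Here $d$ is the context dimension, $\sigma_t^2$ is the variance of the $t$-th comparison, and $\bH$ is the neural tangent kernel (NTK) matrix. The vectors $\bu$ and $\widetilde{\bu}$ list the true and the predicted utilities.

The original proof builds a confidence ellipsoid for the last layer. Because the estimator has no closed form, this takes a three-stage bootstrap and a spectral perturbation argument. Six selection rules are then analyzed one at a time.

We start instead from the fact that \textbf{$B$ already measures the learner's own prediction errors}. By Cauchy--Schwarz, a true utility gap differs from the predicted gap by at most $B$ times the kernel distance between the two contexts. So nothing has to be estimated from the feedback, and only two quantities remain. The predicted gaps are at most $2/T$, because the network starts at zero and the prescribed step size is small. The kernel distances are controlled by the assumed Lipschitz constant $\kappa_\phi$ of the network gradient. Table~\ref{tab:compare} compares the two analyses.

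\begin{table}[t]
\centering
\caption{Comparison of Analyses. Both rows suppress the depth, $\kappa_\phi$ and logarithmic factors.}
\label{tab:compare}
\smallskip\small
\begin{tabular}{lcccc}
\toprule
\textbf{Analysis} & \textbf{Terms without $m$} & \textbf{Term with $m$} & \textbf{Width} & \textbf{Rules}\\
\midrule
\citet{oh} & $\sqrt{dT}+d\sqrt{\sum_t\sigma_t^2}$ & $Td^3B^{4/3}m^{-1/6}$ & $\tOm(T^6)$ & six\\
This paper & $2$ & $TBm^{-1/2}$ & $\tOm(T)$ & all\\
\bottomrule
\end{tabular}
\end{table}

The paper contains the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} is an explicit regret bound that holds for every selection rule. Its only input from the theory of wide networks is a standard bound on the size of the gradient, which is elementary at fixed depth.
\item Corollary~\ref{cor:source} deduces Theorems 1--2 and Corollaries 1--2 of \citet{oh}, with a weaker width requirement.
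\item Section~\ref{sec:scope} explains what \eqref{eq:target} does and does not say. Its hidden constant depends on $\kappa_\phi$, both in the original proof and in ours. This dependence cannot be removed, and $\kappa_\phi$ grows with $m$ for well-separated contexts.
\end{enumerate}

\section{RELATED RESULTS}

\paragraph{Linear and Neural Dueling Bandits.}
\citet{saha} and \citet{bengs} treat linear utilities, and \citet{di} give variance-aware bounds for them. \citet{verma} use a neural network and explore in all of its parameters, and \citet{wang} add delayed feedback. These two neural analyses also go through confidence bounds. We know of no proof of \eqref{eq:target} other than the original one.

\paragraph{Shallow Exploration.}
The architecture, the quantity $B$ and the gradient Lipschitz assumption come from \citet{xu}, whose bound displays the Lipschitz constant as a factor of its last term. \citet{bui} add variance weights. Our Lemma~\ref{lem:small} is a version of the usual induction that keeps the weights near their initialization \citep{cao,xu}. Within it, the last layer is bounded by comparing two values of the loss, as in Lemma B.2 of \citet{oh}. In the spirit of our Section~\ref{sec:scope}, \citet{deb} show that some other neural bandit bounds can be of order $T$.

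\paragraph{Random ReLU Networks.}
\citet{bietti} show that the NTK feature map of a two-layer ReLU network is H\"older continuous with exponent $1/2$ but is not Lipschitz. Lemmas~\ref{lem:kernel} and~\ref{lem:angle} are deep and finite-width versions of these two facts. The sign-flipping argument for Lemma~\ref{lem:angle} is due to \citet{hanin}, and we reproduce it. Our Cauchy--Schwarz step is the familiar fact that a function in a reproducing kernel Hilbert space is Lipschitz in the kernel distance.

\section{PROBLEM SETTING}

\paragraph{Contextual Dueling Bandits.}
Round $t\in[T]$ presents contexts $x_{t,1},\dots,x_{t,K}\in\R^d$, where $K\ge2$. As usual in NTK analyses, the contexts do not depend on the random initialization. The learner picks arms $k_{t,1},k_{t,2}$ and observes a Bernoulli variable $o_t$ with mean $p_t=g\big(u(x_{t,k_{t,1}})-u(x_{t,k_{t,2}})\big)$ and variance $\sigma_t^2=p_t(1-p_t)$. The link $g:\R\to[0,1]$ is known and the utility $u$ is not. \citet{oh} also write $u=\theta_*^\intercal\phi_*$ with $\theta_*$ bounded, and take $g$ from an exponential family. We need neither condition.

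\subsection{Objective}
The quantity to be bounded is
\[
R_T^a=\sum_{t=1}^T r_t^a,\qquad
r_t^a=\max_k u(x_{t,k})-\tfrac12\big(u(x_{t,k_{t,1}})+u(x_{t,k_{t,2}})\big).
\]

\section{METHOD}\label{sec:method}

This section recalls the algorithms of \citet{oh}.

\subsection{Nonlinear Utility Function Estimator}
Let $[z]_+=\max\{z,0\}$ and $L\ge2$. The network is
\[
f(x;\theta,W)=\theta^\intercal\phi(x;W),\qquad
\phi(x;W)=\sqrt m\,\big[W^L[\cdots[W^1x]_+\cdots]_+\big]_+ ,
\]
with $\theta\in\R^d$, $W^1\in\R^{m\times d}$, $W^L\in\R^{d\times m}$, and $m\times m$ matrices in between. We view $W$ as one long vector and write $\nabla$ for $\nabla_W$. The initialization is
\[
W_0^l=\begin{bmatrix}w_l&0\\0&w_l\end{bmatrix}\quad(l<L),\qquad W_0^L=\begin{bmatrix}w_L&-w_L\end{bmatrix}.
\]
The entries of $w_l$ ($l<L$), $w_L$ and $\theta_0$ are independent centered Gaussians with variances $4/m$, $2/m$ and $1/d$, respectively. Gradients are computed by the chain rule, with ReLU derivative $1$ at the origin.\footnote{A convention is needed because the outermost ReLU is evaluated at $0$ when $W=W_0$. Any value in $(0,1]$ changes only the constants. The value $0$ would freeze $W$ and make \eqref{eq:target} false; see Section~\ref{sec:scope}.}

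Write $\Delta f_i=f(x_{i,k_{i,1}};\theta,W)-f(x_{i,k_{i,2}};\theta,W)$. For $\lambda>0$, the training loss is
\[
\loss_t(\theta,W)=-\sum_{i<t}\frac{\log g\big((-1)^{1-o_i}\Delta f_i\big)}{\zeta_i^2}+\frac\lambda2\|\theta-\theta_0\|_2^2 .
\]
The variance-agnostic algorithms use $\zeta_i=1$. The variance-aware ones use $\zeta_i=\max\{\widehat\sigma_i,\epsilon\}$. Here $\widehat\sigma_i^2$ is either $g(\Delta f_i)(1-g(\Delta f_i))$, evaluated at parameters already computed, or the true $\sigma_i^2$ supplied by an oracle. The $\zeta_i$ are held constant when the loss is differentiated or minimized.

At most once per round, the learner takes $n$ gradient steps of size $\eta$ on $(\theta,W)$. It then \emph{refits} $\theta$ by minimizing the loss with $W$ fixed. The parameters after round $t$ are $(\theta_t,W_t)$.

\subsection{Arm Selection Methods}
The predictions in round $t$ are $\tu_{t,k}=f(x_{t,k};\theta_{t-1},W_{t-1})$. Three UCB rules combine them with an exploration bonus scaled by a coefficient $a_t$, and three Thompson sampling (TS) rules randomize this bonus. Our proof allows the arms to be chosen in any way, so the definitions are not needed here. Appendix~\ref{app:ucb} recalls the UCB rules.

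\section{REGRET ANALYSIS}

The following three assumptions are those of \citet{oh}.

\begin{assumption}\label{as:basic}
Every context is a unit vector of the form $(y,y)$ with $y\in\R^{d/2}$, and $|u|\le1$. The link $g$ is continuously differentiable and $\kappa_g$-Lipschitz. On the interval $[-2,2]$ of possible utility differences, $\dot g\ge\beta_g>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
Any two contexts satisfy $\|\nabla\phi(x;W_0)-\nabla\phi(x';W_0)\|_2\le\kappa_\phi\|x-x'\|_2$.
\end{assumption}

\begin{definition}
For unit vectors $x,x'$, let $\Sigma^0=\widetilde\Sigma^0=x^\intercal x'$. For $l\ge1$, take standard Gaussians $v,v'$ with correlation $\Sigma^{l-1}$ and set
\[
\Sigma^l=2\,\E\big([v]_+[v']_+\big),\qquad q_l=2\,\mathbb P(v>0,\,v'>0),\qquad
\widetilde\Sigma^l=q_l\widetilde\Sigma^{l-1}+\Sigma^l .
\]
The NTK matrix $\bH\in\R^{TK\times TK}$ has entries $\frac12\widetilde\Sigma^L(x,x')$, where $x,x'$ range over the contexts.\footnote{This is the standard recursion \citep{jacot,xu}. \citet{oh} print $\widetilde\Sigma^{l-1}(x',x')$ in place of $\widetilde\Sigma^{l-1}(x,x')$. Read literally, that would only delete the term $q_l\varepsilon_{l-1}$ in the proof of Lemma~\ref{lem:kernel}.}
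\end{definition}

\begin{assumption}\label{as:pd}
$\bH$ is positive definite.
\end{assumption}

Let $\bu=(u(x_{t,k}))_{t,k}$, $\widetilde\bu=(\tu_{t,k})_{t,k}$ and $B=\|\bu-\widetilde\bu\|_{\bH^{-1}}$. Let $e_{t,k}$ be the standard basis vectors of $\R^{TK}$. Fix $\delta\in(0,1)$ and put $\iota=\log(3dLTK^2/\delta)$. Our conditions on the width and the step size are
\begin{equation}\label{eq:cond}
m\ge C_0\big(L^{12}\log^3m+L^2\iota^{3/2}\big),\qquad
\eta\le\frac{c}{d\,L\,m\,n\,T^4\log(TK/\delta)},
\end{equation}
where $C_0\ge96$ is an absolute constant and $c>0$ depends only on $g$ and $\lambda$.

The next three lemmas hold under Assumption~\ref{as:basic} and \eqref{eq:cond}. They are proved in Appendices~\ref{app:small} and~\ref{app:dist}.

\begin{lemma}[Predictions stay small]\label{lem:small}
With probability at least $1-2\delta/3$ over the initialization, $|\tu_{t,k}|\le1/T$ for all $t$ and $k$, whatever arms are chosen and whatever feedback is received.
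\end{lemma}

\begin{lemma}[Angles control kernel distances]\label{lem:kernel}
If $x_{t,k}$ and $x_{t,k'}$ make an angle $\vartheta$, then $\|e_{t,k}-e_{t,k'}\|_{\bH}^2\le2L^2\vartheta$.
\end{lemma}

\begin{lemma}[Gradients control angles]\label{lem:angle}
With probability at least $1-\delta/3$ over the initialization, any two contexts $x,x'$ of the same round that make an angle $\vartheta\ge96\pi\iota/m$ satisfy
\[
\|\nabla\phi(x;W_0)-\nabla\phi(x';W_0)\|_2^2\ge\frac{m\vartheta}{8\pi}.
\]
\end{lemma}

We state the main bound in terms of
\[
\kappa=\max_{t,k,k'}\|\nabla\phi(x_{t,k};W_0)-\nabla\phi(x_{t,k'};W_0)\|_2 .
\]
Assumption~\ref{as:lip} will be used only through its consequence $\kappa\le2\kappa_\phi$.

\begin{theorem}[Any arm selection method]\label{thm:main}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:pd} and condition \eqref{eq:cond} hold. With probability at least $1-\delta$ over the initialization, every sequence of arms and feedback satisfies
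\[
R_T^a\le2+25\,L\sqrt{\kappa^2+\iota}\;\frac{TB}{\sqrt m}.
\]
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lem:small} and~\ref{lem:angle}. By Lemma~\ref{lem:angle}, the angle between two contexts of one round is at most $96\pi(\kappa^2+\iota)/m$. Lemma~\ref{lem:kernel} and $192\pi<25^2$ then give
\begin{equation}\label{eq:rho}
\rho:=\max_{t,k,k'}\|e_{t,k}-e_{t,k'}\|_{\bH}\le25L\sqrt{(\kappa^2+\iota)/m}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\big|u(x_{t,k})-u(x_{t,k'})-(\tu_{t,k}-\tu_{t,k'})\big|
=\big|(e_{t,k}-e_{t,k'})^\intercal(\bu-\widetilde\bu)\big|\le\rho B .
\end{equation}
By Lemma~\ref{lem:small}, every utility gap within a round is therefore at most $2/T+\rho B$, and so is $r_t^a$. Summing over $t$ gives the claim.
\end{proof}

\begin{corollary}[The UCB and TS bounds of \citealp{oh}]\label{cor:source}
Suppose that Assumptions~\ref{as:basic}--\ref{as:pd} hold and that, for some constant $C$,
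\[
\eta\le C\big(d^2mnT^6L^6\log(TK/\delta)\big)^{-1}.
\]
Let $m$ exceed a suitable polynomial in $L$ and $\log(TK/\delta)$, and let $m=\tOm(T)$; in particular, $m=\tOm(T^6)$ suffices. Then, with probability at least $1-\delta$ over the initialization,
\begin{equation}\label{eq:cor}
R_T^a=\tO\Big(\sqrt{dT}+\frac{T}{\sqrt m}\big(L(1+\kappa_\phi)B\big)^{4/3}\Big),
\end{equation}
where the hidden constant depends only on $g$, $\lambda$ and $C$. This holds for all six selection rules, all $a_t$ and $\epsilon$, and both choices of weights. In particular, \eqref{eq:target} holds, and so does the variance-agnostic bound $\tO(d\sqrt T+Td^3m^{-1/6}B^{4/3})$.
\end{corollary}

\begin{proof}
If $T\le d$ or $T^2\le C/c$, then $R_T^a\le2T=\mathcal O(\sqrt{dT})$. Otherwise $\iota=\mathcal O(\log(LTK/\delta))$, and both parts of \eqref{eq:cond} hold. Put $A=25L\sqrt{4\kappa_\phi^2+\iota}\,B$. Theorem~\ref{thm:main} and the inequality $A\le1+A^{4/3}$ give
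\[
R_T^a\le2+\frac{T}{\sqrt m}+\frac{TA^{4/3}}{\sqrt m}.
\]
Since $T/\sqrt m=\tO(\sqrt T)$, this is \eqref{eq:cor}. The last two claims follow from $m^{-1/2}\le d^3m^{-1/6}$.
\end{proof}

\subsection{Scope of the Bound}\label{sec:scope}

Since \eqref{eq:target} holds for every selection rule, it is not evidence that a particular rule explores well. By Lemma~\ref{lem:angle}, treating $\kappa_\phi$ as a constant confines the contexts of each round to an angle $\tO(1/m)$. Indeed, as soon as two of them make an angle $\vartheta\ge96\pi\iota/m$, the lemma gives $\kappa_\phi^2\vartheta^2\ge m\vartheta/(8\pi)$, and hence $\kappa_\phi^2\ge m/(8\pi^2)$. The width requirements in Table~\ref{tab:compare} should be read with this in mind.

The constant $\kappa_\phi$ is among the hyperparameters that \citet{oh} suppress; it appears in their terms $\mathcal K_2$ and $\mathcal K_3$. No proof can avoid this, because \emph{\eqref{eq:target} is false if its constant is required to be independent of $\kappa_\phi$ and $m$.}

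To see why, take the logistic link, $d=4$, $K=2$, $\delta=1/10$, and $2T$ pairwise non-parallel contexts. For such contexts the matrix with entries $q_1x^\intercal x'$ is positive definite \citep[Theorem 3.1]{du}, and the Schur product theorem then gives $\bH\succ0$. In each round, independently, give utility $1$ to a uniformly random arm and $0$ to the other. Every learner has $\E R_T^a=T/2$, so $R_T^a\ge T/4$ with probability at least $1/3$. On the event of Lemma~\ref{lem:small}, however, $B\le2\sqrt{2T/\lambda_{\min}(\bH)}$ for every $m$. Letting $m\to\infty$ would remove the last term of \eqref{eq:target} and leave $\tO(\sqrt T)$, a contradiction for large $T$.

The same example rules out taking the ReLU derivative at $0$ to be $0$. In that case $\nabla\phi(x;W_0)=0$, so Assumption~\ref{as:lip} holds with $\kappa_\phi=1$ at every width.

\section{CONCLUSION}

The regret bounds of \citet{oh} follow from the definition of $B$, the size of the gradient steps, and the geometry that Assumption~\ref{as:lip} imposes on the contexts. The lack of a closed-form estimator plays no role. A guarantee that shows shallow exploration learning from well-separated contexts will need different hypotheses.

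\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{ORGANIZATION OF THE SUPPLEMENTARY MATERIAL}
Appendix~\ref{app:prelim} records two standard estimates. Appendices~\ref{app:small} and~\ref{app:dist} prove Lemmas~\ref{lem:small}--\ref{lem:angle}, which completes the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:ucb} is an optional extension to arbitrary step sizes.

\section{PRELIMINARIES}\label{app:prelim}

Let $\psi(x;W)$ be one coordinate of $\sqrt m\,W^L[\cdots[W^1x]_+\cdots]_+$, so that $[\psi]_+$ is the corresponding coordinate of $\phi$. This scalar network and its initialization are exactly those of \citet{zhou}.

\begin{lemma}[{\citealp[Lemma B.6]{zhou}, from \citealp[Lemma B.3]{cao}}]\label{lem:grad}
There are absolute constants $C_1,C_2>0$ and $C_3\ge1$ with the following property. Suppose that
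\[
C_1(mL)^{-3/2}\log^{3/2}(TKL^2/\delta')\le\tau\le C_2L^{-6}(\log m)^{-3/2}.
\]
Then, with probability at least $1-\delta'$, we have $\|\nabla\psi(x;W)\|_2\le C_3\sqrt{mL}$ for all $TK$ contexts $x$ and all $W$ with $\|W-W_0\|_2\le\tau$.
\end{lemma}

Apply this to each of the $d$ coordinates with $\tau=m^{-1/2}$ and $\delta'=\delta/(3d)$, as \eqref{eq:cond} permits. Put $G=C_3\sqrt{dLm}$. With probability at least $1-\delta/3$, all contexts $x$ and all $W$ with $\|W-W_0\|_2\le m^{-1/2}$ satisfy
\begin{equation}\label{eq:G}
\|\nabla\phi(x;W)\|_2\le G,\qquad \|\phi(x;W)\|_2\le G\,\|W-W_0\|_2 .
\end{equation}
For the second inequality, note that the two halves of the initial network cancel, so $\phi(x;W_0)=0$. Then integrate the first inequality along the segment from $W_0$ to $W$. On this segment $\phi$ is continuous and piecewise polynomial, and the chain rule gives its derivative at all but finitely many points.

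\begin{remark}
Lemma~\ref{lem:grad} serves only to keep the dependence on $L$ polynomial. If $m\ge2d$, the usual bound on the norm of a Gaussian matrix gives $\max_l\|W_0^l\|_2\le5$ with probability at least $1-Le^{-m/4}$. Multiplying operator norms then gives \eqref{eq:G} with $G=6^L\sqrt{Lm}$, which is enough for \eqref{eq:target} at any fixed depth.
\end{remark}

The second estimate is the lower-tail bound for sums of nonnegative variables \citep{maurer}.

\begin{lemma}\label{lem:tail}
Let $X=\frac2N\sum_{i=1}^N\xi_iZ_i^2$, where the $\xi_i\sim\mathrm{Bernoulli}(p)$ and $Z_i\sim\mathcal N(0,1)$ are all independent. Then $\mathbb P\big(X\le2p(1-\alpha)\big)\le e^{-\alpha^2Np/6}$ for $0<\alpha<1$.
\end{lemma}

\begin{proof}
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\E e^{-\mu\xi_iZ_i^2}\le e^{-\mu p+3\mu^2p/2}$ for $\mu\ge0$. Apply Markov's inequality with $\mu=\alpha/3$.
\end{proof}

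\section{PROOF OF THE SMALL PREDICTION LEMMA}\label{app:small}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
On $[-2,2]$ the derivative $\dot g$ is positive, so $g$ attains neither of the extreme values $0$ and $1$ there. Hence $s=\min_{|z|\le2}g(z)(1-g(z))$ is positive. Put
\[
\gamma=\frac{\max\{1,\kappa_g\}}{s^2},\qquad \Theta=1+2\|\theta_0\|_2+\sqrt{2\gamma T/\lambda}.
\]
With probability at least $1-2\delta/3$, both \eqref{eq:G} and the Gaussian norm bound $\|\theta_0\|_2\le1+\sqrt{2\log(3/\delta)}$ hold. Then $\Theta^2=\mathcal O(T\log(TK/\delta))$, so for a small enough $c=c(g,\lambda)$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:eta}
2(\gamma+\lambda)\,n\,T^3\Theta^2G^2\,\eta\le1 .
\end{equation}

We show by induction that every iterate, including those in the middle of an update, satisfies
\begin{equation}\label{eq:inv}
\|\theta\|_2\le\Theta,\qquad \|W-W_0\|_2\le\frac1{T\Theta G}.
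\end{equation}
This proves the lemma. Indeed, $1/(T\Theta G)\le m^{-1/2}$, so at such a point \eqref{eq:G} gives $\|\phi\|_2\le1/(T\Theta)$ and $|f|\le1/T$ on all contexts.

The initial point satisfies \eqref{eq:inv}, with $\|\theta_0\|_2\le\Theta-1$. Suppose that all iterates so far satisfy \eqref{eq:inv}. Then all predicted gaps so far lie in $[-2,2]$, as the true gaps do, so $\zeta_i^2\ge s$ for every choice of weights.

\emph{A refit} leaves $W$ unchanged. Comparing the minimizer $\theta$ with $0$, and using $s\le g(0)$ and $g\le1$, we get
\[
\tfrac\lambda2\|\theta-\theta_0\|_2^2\le\loss_t(\theta,W)\le\loss_t(0,W)\le\gamma T+\tfrac\lambda2\|\theta_0\|_2^2 .
\]
Hence $\|\theta\|_2\le\Theta-1$.

\emph{For a gradient step}, note that each summand of the loss has derivative at most $\kappa_g/s^2\le\gamma$ in absolute value with respect to $\Delta f_i\in[-2,2]$. Thus all gradients computed so far satisfy
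\[
\|\nabla_W\loss_t\|_2\le2\gamma T\Theta G,\qquad
\|\nabla_\theta\loss_t\|_2\le2\gamma/\Theta+2\lambda\Theta\le2(\gamma+\lambda)\Theta .
\]
There are at most $nT$ steps in total, so by \eqref{eq:eta} the vector $W$ has moved by at most $2\gamma nT^2\Theta G\eta\le1/(T\Theta G)$. There are at most $n$ steps since the last refit or the initialization, and they move $\theta$ by at most $2(\gamma+\lambda)n\Theta\eta\le1$. So the new iterate satisfies \eqref{eq:inv}.
\end{proof}

\section{PROOFS OF THE DISTANCE LEMMAS}\label{app:dist}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
On the diagonal, $\Sigma^l=q_l=1$ and $\widetilde\Sigma^l=l+1$. For the given pair of contexts put $\varepsilon_l=l+1-\widetilde\Sigma^l$, so that $\|e_{t,k}-e_{t,k'}\|_{\bH}^2=\varepsilon_L$.

Taking expectations in $vv'\le[v]_+[v']_++[-v]_+[-v']_+$ gives $\Sigma^{l-1}\le\Sigma^l$. Hence $\cos\vartheta\le\Sigma^l\le1$ for all $l$. It follows that $1-\Sigma^l$ and $1-q_l=\arccos(\Sigma^{l-1})/\pi$ both lie in $[0,\vartheta]$. Therefore $0\le\varepsilon_0\le\vartheta$ and, inductively,
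\[
0\le\varepsilon_l=q_l\varepsilon_{l-1}+l(1-q_l)+(1-\Sigma^l)\le\varepsilon_{l-1}+(l+1)\vartheta .
\]
Thus $\varepsilon_L\le\frac12(L+1)(L+2)\vartheta\le2L^2\vartheta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
We keep only the part of the gradient that comes from first-layer units that are active at $x$ and inactive at $x'$.

\textbf{Reduction to one vector.}
Write $x=(y,y)$, $x'=(y',y')$ and $N=m/2$. Let $D_l$ be the diagonal $0$--$1$ matrix of ReLU derivatives of the first $N$ units of layer $l$, at input $x$ and weights $W_0$. Let $\omega^\intercal$ be the first row of $w_L$, and put
\[
b=D_1w_2^\intercal D_2\cdots w_{L-1}^\intercal D_{L-1}\,\omega .
\]
For $i\le N$, the gradient of the first coordinate of $\phi(x;\cdot)$ with respect to row $i$ of $W^1$ is $\sqrt m\,b_ix$.

Let $P$ be the projection onto the coordinates in which $w_1y$ and $w_1y'$ have opposite signs. Its diagonal entries are independent $\mathrm{Bernoulli}(\vartheta/\pi)$ variables. If $(Pb)_i\ne0$, then unit $i$ is active at $x$ and inactive at $x'$, so the corresponding gradient at $x'$ is zero. Therefore
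\begin{equation}\label{eq:Pb}
\|\nabla\phi(x;W_0)-\nabla\phi(x';W_0)\|_2^2\ge m\|Pb\|_2^2 .
\end{equation}

\textbf{The law of $\|Pb\|_2$.}
Following \citet{hanin}, let $S_1,\dots,S_{L-1}$ be independent diagonal matrices of uniform signs, and let $S_0=I$. Replace $w_l$ by $S_lw_lS_{l-1}$ for $l<L$, and $\omega$ by $S_{L-1}\omega$. This preserves the law of the weights and does not change $P$. The inner signs cancel, so $b$ becomes
\[
S_1D_1w_2^\intercal D_2\cdots w_{L-1}^\intercal D_{L-1}\,\omega,
\]
where the $D_l$ now belong to the new network.

Condition on the original weights and on $S_1,\dots,S_{l-1}$. The preactivation of layer $l$ is then $S_lz$ for a fixed vector $z$, so the diagonal entries of $D_l$ are independent fair bits. (Almost surely, $z$ has a zero entry only if an earlier $D_j$ vanishes. In that case $b=0$ whatever $D_l$ is, and we may set $D_l=(I+S_l)/2$.) Hence the $D_l$ are independent of one another and of the original weights. Moreover, $P$ depends only on $w_1$, which is not a factor of the product.

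A Gaussian matrix maps a fixed vector to an isotropic Gaussian vector. Multiplying from right to left, we find that $2\|Pb\|_2^2$ has the law of a product $X_1\cdots X_{L-1}$. Each $X_l$ is as in Lemma~\ref{lem:tail}, with $p=\vartheta/(2\pi)$ for $l=1$ and $p=1/2$ for $l\ge2$.

\textbf{Concentration.}
Lemma~\ref{lem:tail} gives
\[
\mathbb P\Big(X_1\le\frac{\vartheta}{2\pi}\Big)\le e^{-m\vartheta/(96\pi)}\le e^{-\iota},\qquad
\mathbb P\Big(X_l\le1-\frac1{2L}\Big)\le e^{-m/(96L^2)}\le e^{-\iota}\quad(l\ge2).
\]
Since $(1-\frac1{2L})^{L-2}\ge\frac12$, we have $\|Pb\|_2^2\ge\vartheta/(8\pi)$ with probability at least $1-Le^{-\iota}$. There are at most $TK^2$ pairs, and $TK^2Le^{-\iota}\le\delta/3$. A union bound and \eqref{eq:Pb} finish the proof.
\end{proof}

\section{THE UCB FRAMEWORK WITH ARBITRARY TRAINING}\label{app:ucb}

This appendix is not needed for the results above. It shows that \eqref{eq:cs} replaces the confidence set even when the step size is unrestricted and the predictions are not small.

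Write $\phi_{t,k}=\phi(x_{t,k};W_{t-1})$ and $\Delta\phi_t=\phi_{t,k_{t,1}}-\phi_{t,k_{t,2}}$. Define
\[
V_t=\lambda I+\sum_{i\le t}\zeta_i^{-2}\Delta\phi_i\Delta\phi_i^\intercal,\qquad
E_t(k,k')=\|\phi_{t,k}-\phi_{t,k'}\|_{V_{t-1}^{-1}} .
\]
The three UCB rules of \citet{oh} are as follows.
\begin{itemize}
\item \textbf{ASYM:} $k_{t,1}$ maximizes $\tu_{t,k}$, and $k_{t,2}$ maximizes $\tu_{t,k}+a_tE_t(k,k_{t,1})$.
\item \textbf{OSYM:} the pair maximizes $\tu_{t,k}+\tu_{t,k'}+a_tE_t(k,k')$.
\item \textbf{CSYM:} the pair maximizes $E_t$ among candidates. An arm $k$ is a candidate if $\tu_{t,k'}-\tu_{t,k}\le a_tE_t(k,k')$ for all $k'$.
\end{itemize}

\begin{proposition}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:pd} hold. Train the network by any procedure for which $\|\phi_{t,k}\|_2\le F$, and compute $\widehat\sigma_t$ from $(\theta_{t-1},W_{t-1})$. Let $0<a_t\le a$ and $\Gamma=2d\log\big(1+4TF^2/(d\lambda\epsilon^2)\big)$. Then each variance-aware UCB rule satisfies
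\[
R_T^a\le2\Gamma+T\rho B+a\sqrt{\Gamma\Big(\epsilon^2T+\sum_t\sigma_t^2+\kappa_gT\rho B\Big)} .
\]
\end{proposition}

\begin{proof}
Let $\hat k$ maximize $\tu_{t,k}$, and abbreviate $E_t=E_t(k_{t,1},k_{t,2})$. Each rule gives
\[
\tu_{t,\hat k}-\tfrac12(\tu_{t,k_{t,1}}+\tu_{t,k_{t,2}})\le aE_t .
\]
For ASYM and OSYM, compare the chosen pair with playing a greedy arm twice. For CSYM, note that $\hat k$ is a candidate. By \eqref{eq:cs}, $r_t^a\le aE_t+\rho B$.

The elliptical potential lemma \citep[Lemma 11]{abbasi}, applied to the vectors $\Delta\phi_t/\zeta_t$ of norm at most $2F/\epsilon$, states that $\sum_t\min\{1,E_t^2/\zeta_t^2\}\le\Gamma$. So at most $\Gamma$ rounds have $E_t>\zeta_t$, and each of them costs at most $2$. Over the remaining rounds, $\sum E_t\le(\Gamma\sum_t\zeta_t^2)^{1/2}$. Finally, $g(1-g)$ is $\kappa_g$-Lipschitz, so \eqref{eq:cs} gives $\zeta_t^2\le\epsilon^2+\sigma_t^2+\kappa_g\rho B$.
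\end{proof}

For $\epsilon=d^{-1/2}$, $a=\tO(\sqrt d)$ and $d\le T$, this bound is $\tO\big(\sqrt{dT}+d\sqrt{\sum_t\sigma_t^2}+dT\rho B\big)$, with $F$ entering only through logarithms. Together with \eqref{eq:rho}, it yields \eqref{eq:target} as in the proof of Corollary~\ref{cor:source}.

\end{document}
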